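\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}

\title{Hydras: Bounded Treewidth and the Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hydra number of a graph is the size of a shortest Horn formula in which the edges, and no other pairs, imply all the vertices. A graph is single-headed if one clause per edge suffices. We determine the exponent of the best additive error with which the hydra number can be computed in polynomial time, with and without bounds on the treewidth and the degree, assuming $\mathrm{P}\ne\mathrm{NP}$ and that the bounds are large enough constants.

For $n$-vertex graphs of bounded treewidth and bounded degree we give an algorithm with error $O(\sqrt n)$. Error $n^{1/2-\varepsilon}$ is NP-hard already for bounded pathwidth and maximum degree three. Without a degree bound, even single-headedness is NP-complete for bounded pathwidth, in contrast to Hamiltonicity, and error $n^{1-\varepsilon}$ is NP-hard. For arbitrary graphs of maximum degree four some linear error is NP-hard. We also answer two questions of Sloan, Stasi and Tur\'an: adding one edge can lower the hydra number by $\Omega(n)$, and the hydra number can be smaller by $\Omega(n)$ than the sum over the components.
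\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a graph on $n$ vertices, none of them isolated. Assign to each edge $uv$ one or more \emph{heads} $w\notin\{u,v\}$, each giving a hyperarc $uv\to w$ with \emph{body} $uv$. \emph{Forward chaining} starts with a set of marked vertices and repeatedly marks the head of a hyperarc whose body is marked. The hyperarcs \emph{represent} $G$ if forward chaining from any single edge marks all of $V$. The least number of hyperarcs in a representation is the \emph{hydra number} $h(G)$, introduced by Sloan, Stasi and Tur\'an~\cite{SST}. The \emph{excess} of $G$ is $\xi(G)=h(G)-|E|$, and $G$ is \emph{single-headed} if $\xi(G)=0$.

A representation with fewer than $|E|+n$ hyperarcs is easy to build from a spanning forest~\cite[Section 3]{SST}. We ask how far the additive error $n$ can be reduced in polynomial time, and in particular how much a tree-like structure of $G$ helps.

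\subsection{Motivation from Horn minimization}

Read as implications, the hyperarcs form a definite Horn formula. The \emph{hydra formula} of $G$ contains every clause $uv\to w$ with $uv\in E$, and $h(G)$ is the least number of clauses in an equivalent Horn formula~\cite[Section 2]{SST}. Horn minimization in general is hard to approximate~\cite{BDMT,BG}. Hydras isolate one part of that problem: the bodies are known, and only the heads have to be chosen.

The bounds of~\cite{SST} relate this choice to Hamiltonicity. A graph with a Hamiltonian line graph is single-headed, and path covers of line graphs bound the excess. Hamiltonicity of a graph, and of its line graph, can be decided in linear time when the graph has bounded treewidth~\cite{Cou,HNW}. One might therefore expect hydra numbers to be easy on such graphs.

They are not. An edge with two heads can start forward chaining at any other edge, however far away, but only after it has been reached itself. The edges of this kind that have been reached act as a budget shared by the whole graph. Distant parts of the graph can interact through the budget even when a small cut separates them.

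\subsection{Summary of results}

On the positive side, the effect of the budget can be confined to a lower order term.

\begin{theorem}\label{thm:alg}
Fix $\tau$ and $\Delta$. Given a graph $G$ of treewidth at most $\tau$ and maximum degree at most $\Delta$, one can find in polynomial time a representation with at most $h(G)+O\big(\tau\Delta^2\sqrt{\xi(G)}\,\big)$ hyperarcs.
\end{theorem}

The error is $O(\sqrt n)$. The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, the exponent $1/2$ is optimal and neither hypothesis can be dropped.

\begin{theorem}\label{thm:hard}
There are constants $\tau_0$ and $\delta>0$ such that, for every fixed $\varepsilon>0$, the following tasks are NP-hard for connected $n$-vertex graphs $G$.
\begin{enumerate}[i.]
\item For $G$ of pathwidth at most $\tau_0$ and maximum degree three, and a given integer $N$, distinguish $\xi(G)=N$ from $\xi(G)\ge N+n^{1/2-\varepsilon}$.
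\item For $G$ of pathwidth at most $\tau_0$, distinguish $\xi(G)=0$ from $\xi(G)\ge n^{1-\varepsilon}$.
\item For $G$ of maximum degree four, distinguish $\xi(G)=0$ from $\xi(G)\ge\delta n$.
\end{enumerate}
\end{theorem}

By (ii), single-headedness is NP-complete for bounded pathwidth. By (iii), the hydra number has no polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$. Part (ii) also makes clause minimization hard for definite 3-Horn formulas whose primal graph has bounded pathwidth. Indeed, the hydra formula is equivalent to the formula in which every edge implies the ends of one fixed edge and that edge implies all vertices, and this formula has pathwidth at most $\tau_0+2$.

Section~\ref{sec:local} contains three lemmas on the local structure of representations. In Section~\ref{sec:two} we use them to answer two questions from~\cite{SST}, on adding an edge (Theorem~\ref{thm:edge}) and on disconnected graphs (Theorem~\ref{thm:union}). Theorem~\ref{thm:alg} is proved in Section~\ref{sec:alg}. Section~\ref{sec:wiring} shows how a graph can simulate a Horn formula in which some bodies and heads remain to be matched, and Section~\ref{sec:hard} derives Theorem~\ref{thm:hard}.

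\medskip
The closest earlier work is that of Ku\v cera~\cite{Kuc}, who proved NP-completeness of single-headedness for general graphs and gave a polynomial algorithm for a subclass of trees. B\'erczi, Boros, \v Cepek, Ku\v cera and Makino~\cite{BBCKM} obtained logarithmic approximation ratios for key Horn functions, which are hydras with bodies of arbitrary size. For a recent approximation algorithm for general Horn formulas see~\cite{BCM}. Two of our ideas have classical antecedents. Matching dead ends to starting points, as in Section~\ref{sec:alg}, is how Eswaran and Tarjan~\cite{ET} make a digraph strongly connected. That minimizing the peak use of a resource can be hard on a tree-like structure was shown by Monien and Sudborough~\cite{MS}.

\section{The local structure of representations}\label{sec:local}

From now on graphs have at least five vertices. Given a set $H$ of hyperarcs, a vertex set is \emph{closed} if it contains the head of every hyperarc whose body it contains. The least closed superset of $X$ is $\cl_H(X)$. Thus hyperarcs with bodies in $E$ represent $G$ exactly when $V$ is the only closed set containing an edge.

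Fix a representation $H$. Every vertex that is missed by some edge is the head of a hyperarc. An edge with exactly one head is called \emph{plain}, and so is its hyperarc. Other edges are \emph{multi-headed}. If $H$ is optimal, there are at most $\xi(G)$ multi-headed edges, and they carry at most $2\xi(G)$ hyperarcs.

The head $w$ of a plain edge $uv$ is adjacent to $u$ or $v$, as otherwise $\{u,v,w\}$ is closed. If $G$ is triangle-free, exactly one of $u,v$ is adjacent to $w$. We call it the \emph{pivot} of the edge and of the hyperarc. Only plain edges and hyperarcs have pivots.

\subsection{Threads and rings}

In this subsection $G$ is triangle-free. A \emph{thread} is a path $p_0p_1p_2p_3p_4$ whose three inner vertices have degree two. It is \emph{clean} if its edges are plain and every hyperarc whose head is one of its inner vertices is plain.

\begin{lemma}\label{lem:thread}
A clean thread can be numbered so that $p_{i-1}p_i$ has pivot $p_i$ for $1\le i\le4$. Then every hyperarc with head $p_1$ has pivot $p_0$, the only hyperarc with head $p_2$ has body $p_0p_1$, and every hyperarc with head $p_3$ has body $p_1p_2$ or pivot $p_4$.
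\end{lemma}

\begin{proof}
Some plain hyperarc has head $p_2$, and by symmetry we may assume it is $p_0p_1\to p_2$. The head of $p_1p_2$ is not $p_0$, since $\{p_0,p_1,p_2\}$ is not closed. So it is $p_3$. Repeating this argument gives the remaining pivots. The other statements follow because the pivot of a hyperarc is a neighbor of its head.
\end{proof}

We say that this thread \emph{leaves} $p_0$. The bodies of the hyperarcs with head $p_1$ are its \emph{feeders}. There is at least one feeder, and different threads leaving $p_0$ have different feeders.

\begin{lemma}\label{lem:three}
At most $\deg(a)/2$ clean threads leave a vertex $a$. Suppose that $\deg(a)=3$, that a clean thread leaves $a$, and that a hyperarc with pivot $a$ has its head $y$ different from the vertex $p_1$ of that thread. Then $ay$ is a feeder of the thread, and in particular has pivot $a$.
\end{lemma}

\begin{proof}
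Each leaving thread accounts for two edges at $a$: a feeder, with pivot $a$, and its own first edge, with a different pivot. For the second statement, let the neighbors of $a$ be $p_1,y,z$. The given hyperarc is $az\to y$, so only $ay$ can be a feeder.
\end{proof}

A \emph{ring} is a cycle made of at least two threads whose ends, called \emph{attachments}, have degree three. An attachment is \emph{normal} if a clean thread of the ring leaves it. A ring has as many attachments as threads. By Lemma~\ref{lem:three}, the number of its attachments that are not normal therefore equals the number of its threads that are not clean.

\subsection{Tails}

A \emph{tail} is a path $uvw$ with $\deg(v)=2$ and $\deg(w)=1$. We call $vw$ its \emph{pendant edge}. The following is a version of the lower bound in~\cite[Section 6.2]{SST}.

\begin{lemma}\label{lem:tail}
Let $G$ be connected with $\ell$ tails, let $H$ be optimal, and let $L$ be the set of leaves of those tails whose pendant edge is plain. Every vertex of $L$ is a head of a multi-headed edge, and every multi-headed edge has a head outside $L$. Hence $\xi(G)\ge\max\{|L|,\ell-|L|\}$.
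\end{lemma}

\begin{proof}
Let $uvw$ be a tail with $w\in L$. The head of $vw$ is $u$. A plain hyperarc with head $w$ would be $uv\to w$, making $\{u,v,w\}$ closed. This proves the first statement.

Suppose that all heads of a multi-headed edge $e$ lie in $L$, and let $X$ consist of $e$ and its heads. Any other edge within $X$ is the plain pendant edge $vw$ of a tail with $e=uv$, and its head $u$ lies in $X$. So $X$ is closed, and $X=V$. But then every vertex outside $e$ is a leaf attached to an end of $e$ of degree two, so $|V|\le4$, a contradiction.

These two statements give $\xi(G)\ge|L|$. The multi-headed pendant edges give $\xi(G)\ge\ell-|L|$.
\end{proof}

\section{Added edges and disconnected graphs}\label{sec:two}

Adding an edge raises the hydra number by at most one. Section 3 of~\cite{SST} asks whether it can lower it.

\begin{theorem}\label{thm:edge}
For every $k\ge1$ there is a connected graph $G$ on $9k+2$ vertices with non-adjacent vertices $u,v$ such that $G+uv$ is single-headed and $\xi(G)\ge k/3$. Thus $h(G)-h(G+uv)\ge k/3-1$.
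\end{theorem}

\begin{proof}
Take vertices $u,v$ with common neighbors $z_1,\dots,z_k$. Add disjoint 8-cycles $C_1,\dots,C_k$, choose opposite vertices $a_i,b_i$ on $C_i$, and add the edges $ua_i$ and $vb_i$. This graph $G$ is triangle-free and each $C_i$ is a ring.

To represent $G+uv$, use
\[
uv\to z_1,\qquad vz_i\to z_{i+1}\ (i<k),\qquad vz_k\to u,\qquad uz_i\to a_i .
\]
Orient each $C_i$ cyclically. The edge entering $a_i$ gets head $u$, and $ua_i$ gets as its head the vertex following $a_i$. Treat $b_i$ and $v$ in the same way. Every other edge of $C_i$ gets the next vertex of $C_i$. Now every edge reaches $uv$, and $uv$ reaches every vertex.

Suppose that $\xi(G)<k/3$, and take an optimal representation of $G$. For some $i$, the ten edges meeting $C_i$ and all hyperarcs with head in $C_i$ are plain. Then $a_i$ and $b_i$ are normal. Let $X$ consist of $C_i$ and the heads of its edges, so $X\subseteq V(C_i)\cup\{u,v\}$. If $u\in X$, then the head of $ua_i$ lies on $C_i$ by Lemma~\ref{lem:three}, and likewise for $v$. As $uv\notin E$, the set $X$ is closed, a contradiction.
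\end{proof}

Problem 4.4 of~\cite{SST} asks whether a disconnected graph with components $G_i$, of which $s$ are single-headed, satisfies $h(G)=\sum_i h(G_i)+s$.

\begin{theorem}\label{thm:union}
For every $k\ge1$ there is a graph $G$ on $16k$ vertices whose components $G_i$ satisfy $h(G)\le\sum_i h(G_i)-k$.
\end{theorem}

\begin{proof}
Let $A$ be a triangle $abc$ with tails $aa'a''$, $bb'b''$, $cc'c''$. Let $B$ consist of three tails $ov_jw_j$, $1\le j\le3$. Both have excess at least two by Lemma~\ref{lem:tail}. Let $G$ consist of $k$ copies of $A\cup B$, ordered cyclically. In each copy use
\begin{gather*}
a'a''\to a,\quad aa'\to b,\quad ab\to c,\quad bc\to b',\quad ac\to c',\quad bb'\to b'',\quad cc'\to c'',\\
v_jw_j\to o\ \text{ and }\ ov_j\to v_3\quad(j=1,2),\qquad ov_3\to w_3 .
\end{gather*}
Give $b'b''$ the heads $v_1,w_1$, give $c'c''$ the heads $v_2,w_2$, and give $v_3w_3$ the heads $a',a''$ of the next copy. Every edge of a copy reaches $v_3w_3$, and $a'a''$ reaches its whole copy. So $\xi(G)\le3k$, while the excesses of the components add up to at least $4k$.
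\end{proof}

\section{Graphs of bounded treewidth and degree}\label{sec:alg}

We first find a lower bound for $h(G)$ that involves only local hyperarcs. We then show that it is nearly attained.

\subsection{A local lower bound}

A hyperarc is \emph{local} if its body is an edge and its head is adjacent to an end of that edge. If $A$ consists of local hyperarcs and $e$ is an edge, then $\cl_A(e)$ induces a connected subgraph. Fix an arbitrary \emph{root edge} $r$.

\begin{definition}
A \emph{scheme} consists of a set $A$ of local hyperarcs, a set $J\subseteq E$ of \emph{exits}, a set $T\subseteq E$ of \emph{targets} with $|T|\le|J|$, and a set $S\subseteq V$, such that
\begin{enumerate}[i.]
\item for every edge $e$, the set $\cl_A(e)$ contains $r$ or an exit;
\item $\cl_A(r\cup S\cup V(T))=V$, where $V(T)$ is the set of ends of targets.
\end{enumerate}
Its \emph{cost} is $|A|+2|J|+|S|$.
\end{definition}

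A scheme pays for two heads at each exit, but does not say which exit leads to which target.

\begin{lemma}\label{lem:scheme}
Every graph has a scheme of cost at most $h(G)$. Every such scheme has $|J|\le\xi(G)+1$.
\end{lemma}

\begin{proof}
We maintain a representation consisting of three parts: a set $A$ of local hyperarcs, two hyperarcs from each edge of a set $J$ to the ends of some edge, and a set $U$ of remaining hyperarcs. Throughout, $|A|+2|J|+|U|\le h(G)$. Initially $U$ is an optimal representation and $A=J=\emptyset$.

Suppose that condition (i) fails. Choose a violating edge $e$ for which $X=\cl_A(e)$ is minimal. Then $\cl_A(e')=X$ for every edge $e'$ within $X$. Consequently the body of a hyperarc of $U$ may be changed from one edge within $X$ to any other: the old hyperarc is implied by the new one together with $A$, so we still have a representation.

Let $Y$ be the set of vertices outside $X$ that are heads of hyperarcs of $U$ with body in $X$. Then $X\cup Y$ contains an edge $yz$ with $y\in Y$. Otherwise $X\cup Y$ would be a closed set containing $e$ but not $r$. If $z\in X$, move a hyperarc of $U$ with head $y$ and body in $X$ to an edge within $X$ containing $z$. It becomes local, and we transfer it to $A$. If $z\in Y$, move two such hyperarcs, with heads $y$ and $z$, to the body $e$, remove them from $U$, and put $e$ into $J$.

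Each step shrinks $U$, so eventually (i) holds. Let $T$ be the set of edges to which the members of $J$ point, and let $S$ be the set of heads of $U$. The set in (ii) is closed in the whole representation, so it equals $V$.

For the last statement, (i) implies that every edge outside $J\cup\{r\}$ is the body of a hyperarc of $A$. So any scheme costs at least $|E|-1+|J|$.
\end{proof}

\subsection{Matching exits to targets}

\begin{lemma}\label{lem:round}
Let $G$ have maximum degree at most $\Delta$ and a given tree decomposition of width $\tau\ge1$. From a scheme with $t$ targets one can construct in polynomial time a representation whose size exceeds the cost of the scheme by $O(\tau\Delta^2\sqrt t)$.
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt t\,\rceil$. There is a set $W$ of at most $(\tau+1)\sqrt t$ vertices such that each component of $G-W$ contains at most $b$ targets. To find it, put a unit weight on one end of each target and root the decomposition. Repeatedly take a lowest bag whose subtree carries weight more than $b$, add the bag to $W$, and discard the vertices of that subtree. Let $W'$ be the set of vertices at distance at most two from $W$.

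Let the components of $G-W$ be $K_1,\dots,K_q$, where $K_i$ contains $j_i$ exits and $t_i$ targets. Order them so that those with $j_i\ge t_i$ come first. Let $j_0$ be the number of exits meeting $W$, and put $J_i=j_0+\dots+j_i$ and $T_i=t_1+\dots+t_i$. The sequence $J_i-T_i$ is first non-decreasing and then decreasing, and its first and last terms are non-negative. So $J_i\ge T_i$ for all $i\ge0$, and
\begin{equation}\label{eq:prefix}
J_{i-1}+b\ge T_i\qquad(1\le i\le q).
\end{equation}

Number the exits, starting with those meeting $W$ and continuing component by component. Number the targets disjoint from $W$ component by component. To $A$ we add the following hyperarcs, omitting those whose head lies in the body.
\begin{itemize}
\item The root edge gets as heads $S$, $W'$ and the ends of the first $b$ targets.
\item Exit number $s$ gets the ends of target number $s+b$. If there is no such target, it gets the ends of $r$.
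\item Every edge meeting $W$ gets the ends of $r$.
\end{itemize}
The size exceeds the cost by at most $|W'|+2b+2\Delta|W|$, as required.

We show that $r$ reaches every vertex. Suppose that it reaches $K_1,\dots,K_{i-1}$. Then it reaches the first $J_{i-1}$ exits, and by~\eqref{eq:prefix} all targets in $K_i$. It also reaches all targets meeting $W$, since they lie in $W'$. A local hyperarc with head in $K_i\setminus W'$ has its body in $K_i$. Hence, following the forward chaining in condition (ii), we see that $r$ reaches all of $K_i$.

It remains to show that every edge $e$ reaches $r$. This is clear if $e$ meets $W$. For $e$ in $K_i$ we use downward induction on $i$. If the connected set $\cl_A(e)$ is not contained in $K_i$, it contains an edge meeting $W$. Otherwise it contains $r$ or an exit in $K_i$. Such an exit has number $s>J_{i-1}$, so $s+b>T_i$ by~\eqref{eq:prefix}. It therefore points to $r$ or to an edge in a later component.
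\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We use the following result~\cite{ALS,Cou}. Fix a monadic second-order formula with free variables for vertex sets and edge sets. On colored graphs of bounded treewidth one can find, in polynomial time, a satisfying assignment that minimizes a linear function of the sizes of these sets, subject to a fixed linear inequality between the sizes. An optimal tree decomposition can be computed by~\cite{Bod}.

Color $G$ greedily with at most $\Delta^3+1$ colors so that vertices at distance at most three get different colors. A local hyperarc is determined by its body and the color of its head, so $A$ is described by a bounded number of edge sets. Conditions (i) and (ii) are expressed by quantifying over the sets closed under $A$. We can thus find a scheme of minimum cost. Lemmas~\ref{lem:scheme} and~\ref{lem:round} turn it into a representation of size $h(G)+O\big(\tau\Delta^2\sqrt{\xi(G)+1}\,\big)$.

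This suffices if $\xi(G)\ge1$. A representation with one head per edge consists of local hyperarcs, so by the same method we can first test whether one exists and, if so, output it.
\end{proof}

\section{Wiring problems and their graphs}\label{sec:wiring}

\begin{definition}
A \emph{system} $\Sigma$ consists of at least three \emph{variables}, one of which is the \emph{root} $\rho$, a set of definite Horn \emph{rules} with one or two body variables, and some \emph{groups}. A group is a list of \emph{outlets}, which are sets of one or two variables, together with an equally long list of \emph{inlets}, which are variables.

A \emph{wiring} assigns to some of the outlets one inlet each, from the same group. Assigning $z$ to $O$ adds the rule $O\to z$. The system is \emph{solvable} if, for some wiring that is a bijection in every group, forward chaining from $\rho$ marks all variables. We write $\beta(\Sigma)$ for the least size of a set $S$ of \emph{seeds} such that, for some wiring, forward chaining from $S\cup\{\rho\}$ marks all variables.
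\end{definition}

\subsection{The construction}

Add to $\Sigma$ the rule $z\to\rho$ for every variable $z\ne\rho$. This changes neither solvability nor $\beta$. Take a ring $C_z$ for each variable $z$, and a \emph{gadget} for each rule, outlet and inlet. Every mention of an attachment below refers to a new one, and the rings have no other attachments. For a body with one variable we take $z'=z$.
\begin{itemize}
\item A rule $z,z'\to z''$ has a vertex $y$, its \emph{connector}, adjacent to an attachment $a$ of $C_z$ and to an attachment $b$ of $C_{z'}$. A thread runs from $y$ to an attachment of $C_{z''}$.
\item An outlet $\{z,z'\}$ has the same gadget, except that the thread runs from $y$ to a new vertex, its \emph{free end}.
\item An inlet $z$ has a thread running from a new free end to an attachment of $C_z$.
\end{itemize}
The gadgets of outlets and inlets are \emph{ports}. The graph $G_{\rm hub}(\Sigma)$ is obtained by identifying the free ends of each group into one vertex, a \emph{hub}. If there is only one group, we also define $G_{\rm tail}(\Sigma)$ by attaching a tail $uvw$ at each free end $u$. Both graphs are connected and triangle-free, their size is linear in that of $\Sigma$, and all vertices except hubs have degree at most three.

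Call a variable or group \emph{live} at a position in a list of all rules, outlets and inlets if it occurs both at or before and at or after that position. Suppose that at most $c$ are live at any position. Insert each rule $z\to\rho$ just after the first occurrence of $z$, and arrange the attachments around each ring in list order. Then both graphs have pathwidth $O(c)$. The bag for a gadget consists of the gadget and its attachments, the live hubs, the first and the most recent attachment of each live variable, and the ring threads whose last end appears at this position.

\begin{theorem}\label{thm:sim}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}[i.]
\item $\xi(G_{\rm hub}(\Sigma))\ge\beta(\Sigma)/C$, and $\xi(G_{\rm hub}(\Sigma))=0$ if $\Sigma$ is solvable.
\item If $\Sigma$ has one group, with $N$ outlets, then $\xi(G_{\rm tail}(\Sigma))\ge N+\beta(\Sigma)/C$, and $\xi(G_{\rm tail}(\Sigma))=N$ if $\Sigma$ is solvable.
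\end{enumerate}
\end{theorem}

\subsection{From wirings to representations}

Let $\Sigma$ be solvable, and fix a wiring that shows it. Orient the rings cyclically and the gadget threads as described above. Orient the tails of outlets towards their leaves and those of inlets away from their leaves. Give each oriented edge the next vertex as its head, where a thread entering a ring continues along the ring. The exceptions and the remaining edges are as follows.

At a connector $y$, the ring edge entering $b$ gets head $y$, the edge $by$ gets the ring vertex following $b$, and $ay$ gets the first inner vertex of the thread starting at $y$. In $G_{\rm hub}$, the last edge of an outlet gets the first inner vertex of the inlet assigned to it. In $G_{\rm tail}$, the pendant edge of an outlet gets two heads, the ends of the pendant edge of that inlet.

Every edge reaches a ring edge, and a ring edge reaches its whole ring. Once $C_z$ and $C_{z'}$ are marked, so are $a$ and $y$, and then the rest of the gadget and the ring to which it leads. So forward chaining simulates the wired system. Every edge thus reaches $C_\rho$, and from there all rings and, as the wiring is bijective, all gadgets. This gives the upper bounds $0$ and $N$ in Theorem~\ref{thm:sim}.

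\subsection{From representations to wirings}

We now prove the lower bounds. Let $H$ be an optimal representation of $G$. Put $k=\xi(G)$ if $G=G_{\rm hub}$, and $k=\xi(G)-N$ if $G=G_{\rm tail}$. We construct a wiring that needs $O(k)$ seeds.

\medskip
\emph{Step 1: Defects.}
In $G_{\rm hub}$, call every hyperarc that is not plain a \emph{defect}. There are at most $2k$ defects.

The graph $G_{\rm tail}$ has $2N$ tails. With $L$ as in Lemma~\ref{lem:tail}, we get $k\ge0$ and $N-k\le|L|\le N+k$. A \emph{link} is the pendant edge $vw$ of a tail $uvw$ that has exactly two heads, one of which is the leaf $w'\in L$ of a tail $u'v'w'$. Its other head is $u$ or $v'$, since otherwise $vw$ and its heads form a closed set. Here a \emph{defect} is a hyperarc that is not plain and whose body is not a link.

At least $N-k$ pendant edges are multi-headed. After one unit of excess is charged to each of them, at most $2k$ units remain. So multi-headed edges other than two-headed pendant edges carry at most $6k$ hyperarcs. By Lemma~\ref{lem:tail}, at least $N-7k$ vertices of $L$ are therefore heads of two-headed pendant edges, and no such edge has two heads in $L$. Thus there are at least $N-7k$ links and at most $8k$ other two-headed pendant edges. Altogether there are at most $22k$ defects.

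\medskip
\emph{Step 2: Good gadgets.}
Regard a tail as part of its port and an attachment as part of its ring. Then every edge, and every vertex other than a hub, belongs to exactly one ring or gadget. A ring or gadget is \emph{spoiled} if it contains the body or the head of a defect. Since links and their heads lie on tails, only defects can prevent a thread of a ring or gadget from being clean. Hence only $O(k)$ attachments are not normal.

Call a gadget \emph{sound} if it is not spoiled and its attachments are normal. Call it \emph{good} if it is sound and its thread leaves the end from which it runs in the construction. All other gadgets are \emph{bad}. Only $O(k)$ gadgets are not sound. By Lemma~\ref{lem:three}, the clean thread of a gadget cannot leave a normal attachment, so sound gadgets of rules and inlets are good.

It remains to count sound outlets whose thread leaves the free end. At a hub, at most half of the ports have a clean thread leaving it, by Lemma~\ref{lem:three}. These include the sound inlets, so the number of such outlets is at most the number of inlets that are not sound. In $G_{\rm tail}$, consider a sound port whose thread leaves the free end $u$. Its feeder is $uv$, so $w$ is not the head of a plain hyperarc or of a defect. It is thus a head of a link, and $w\in L$. As $|L|\le N+k$, the number of such outlets is at most $k$ plus the number of inlets that are not sound. In both graphs, there are $O(k)$ bad gadgets.

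\medskip
\emph{Step 3: Connectors.}
Run forward chaining in $H$ from an edge of $C_\rho$, one vertex at a time. A good gadget becomes \emph{active} when the middle vertex of its thread is marked. By Lemma~\ref{lem:thread}, a feeder of the thread is marked before that.

Consider a good gadget with connector $y$ and attachments $a,b$ adjacent to $y$. Say $ay$ is a feeder, so it has pivot $y$. There is a hyperarc with head $y$, and every such hyperarc is plain. Its pivot is not on the thread, by Lemma~\ref{lem:thread}, and is not $a$, by Lemma~\ref{lem:three}. So its pivot is $b$, and then $by$ has pivot $b$, again by Lemma~\ref{lem:three}. We conclude:
\begin{equation}\label{eq:conn}
\parbox{0.85\textwidth}{no hyperarc with pivot $y$ has its head on a ring, and both $a$ and $b$ are marked before the gadget becomes active.}
\end{equation}

\medskip
\emph{Step 4: Ports.}
We give each port at most one \emph{destination} in its own group, so that
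\begin{equation}\label{eq:port}
\parbox{0.85\textwidth}{a good inlet that becomes active is the destination of a bad port or of a good outlet that is already active.}
\end{equation}

In $G_{\rm hub}$, start from the edge of the port at its hub $o$. While the current edge has pivot $o$, move to the edge joining $o$ to its head. If this walk ends at a good inlet, that inlet is the destination.

Suppose that a good inlet becomes active. Its first inner vertex was marked by a hyperarc with pivot $o$ and some body $oz$. If $z$ was also marked by a hyperarc with pivot $o$, continue backwards. We arrive at an edge $oz$ with pivot $o$ such that $z$ was marked in another way, and the inlet is the destination of the port containing $oz$. If that port is good, then it is an outlet because $oz$ has pivot $o$, and it is already active by Lemma~\ref{lem:thread}.

In $G_{\rm tail}$, a port whose pendant edge is a link has as its destination the port containing the head of that link in $L$. Suppose that a good inlet with tail $uvw$ becomes active. By Step 2, $w\in L$ and $w$ can be marked only by a link. The only hyperarc with head $u$ is $vw\to u$, and $u$ has been marked. So $w$ has been marked by a link $v'w'$, belonging to a tail $u'v'w'$ with $w'\notin L$.

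Assume that the port of this tail is good. It is an outlet, since good inlets have their leaves in $L$. Neither $v'$ nor $w'$ is a head of a link or of a defect. So $v'$ was marked by the last edge $p_3u'$ of the thread. Before that, $p_3$ could not be marked by a hyperarc with pivot $u'$, whose body would be $u'v'$. By Lemma~\ref{lem:thread} the outlet was already active. This proves~\eqref{eq:port}.

\medskip
\emph{Step 5: The wiring.}
Assign to each good outlet its destination, if this is an inlet. Let $S$ consist of the variables of spoiled rings, the variables occurring in bad gadgets, and the inlets that are destinations of bad ports. Then $|S|=O(k)$. Let $Z$ be the set of variables reached from $S\cup\{\rho\}$ in the wired system.

Suppose that some variable is not in $Z$. Let $p$ be the first vertex marked by $H$ on a ring $C_z$ with $z\notin Z$. This ring is not spoiled, and all gadgets attached to it are good. The hyperarc marking $p$ is plain and its body is disjoint from $C_z$. So $p$ is an attachment, and the pivot is the neighbor of $p$ outside $C_z$. By~\eqref{eq:conn}, the pivot is not a connector. Hence $p$ ends the thread of a rule or inlet, and that gadget is already active.

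If it is a rule, then by~\eqref{eq:conn} and the choice of $p$ its body lies in $Z$. If it is an inlet, then~\eqref{eq:port} and~\eqref{eq:conn} show that $z\in S$ or that $z$ is assigned to an outlet contained in $Z$. In every case $z\in Z$, a contradiction. Thus $\beta(\Sigma)=O(k)$, which completes the proof of Theorem~\ref{thm:sim}. \qed

\section{Hardness of approximation}\label{sec:hard}

Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_\nu$, where $\nu\ge2$, and clauses $F_1,\dots,F_m$. A rule with more than two body variables will stand for the usual chain of binary rules, which collects the body one variable at a time using private auxiliary variables.

\subsection{Bounded pathwidth}

We cannot join the literals of $\varphi$ to its clauses, since this would make the pathwidth large. Instead each literal gets its own sequence of tests, one per clause. A test occupies a number of outlets and then releases them. The number is slightly smaller when the literal satisfies the clause.

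Put $K=\nu m+1$. For a literal $\lambda$ and $1\le c\le m$ let
\[
t_{\lambda,c}=\begin{cases}\nu(c-1)+1&\text{if }\lambda\in F_c,\\ \nu(c-1)+2&\text{otherwise.}\end{cases}
\]
A \emph{piece of weight $g$} has disjoint sets of variables $D_{\lambda,c}$ of size $g$ and $P_{\lambda,c}$ of size $g\,t_{\lambda,c}$, whose members are called \emph{slots}. It has further variables $d_\lambda$, $e_i$, $\gamma$ and $q_{\lambda,0},\dots,q_{\lambda,m}$, and the rules
\begin{gather*}
D_{\lambda,1}\cup\dots\cup D_{\lambda,m}\to d_\lambda,\qquad
d_{x_i}\to e_i,\qquad d_{\bar x_i}\to e_i,\qquad e_1,\dots,e_\nu\to\gamma,\\
\gamma,d_\lambda\to q_{\lambda,0},\qquad
\{q_{\lambda,c-1}\}\cup P_{\lambda,c}\to q_{\lambda,c}.
\end{gather*}
Each slot $s\in D_{\lambda,c}\cup P_{\lambda,c}$ is an inlet, and has its own outlet $\{s,q_{\lambda,c}\}$. A piece has size $O(g\nu^2m^2)$.

A \emph{group of weight $g$} consists of the outlets and inlets of one or more disjoint pieces of weight $g$, together with $Kg$ outlets equal to $\{\rho\}$ and $Kg$ new variables as \emph{dummy} inlets. We consider systems made of such groups, which share only $\rho$. At any moment of forward chaining, a slot is \emph{open} if it is marked but its outlet is not entirely marked.

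\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then the system is solvable.
\end{lemma}

\begin{proof}
We treat each group separately, and choose the wiring during forward chaining. To \emph{fill} a slot, assign it to a marked outlet that is still unused. The number of such outlets is $Kg$ minus the number of open slots. It is therefore enough to fill the slots in an order that never leaves more than $Kg$ of them open. We handle the pieces one at a time, and count slots in units of $g$.

Fix a satisfying assignment. First fill $D_{\lambda,c}$ for all true literals $\lambda$ and all $c$. This opens $\nu m$ units and marks $\gamma$, as well as $q_{\lambda,0}$ for every true $\lambda$.

Next carry out rounds $c=1,\dots,m$. At the start of round $c$ there are $\nu(m-c+1)$ open units. Fill $P_{\lambda,c}$ for a true literal $\lambda\in F_c$, which brings the count to $K$. Now $q_{\lambda,c}$ gets marked, so neither $P_{\lambda,c}$ nor $D_{\lambda,c}$ is open any more. The unit gained allows us to do the same for the other true literals, one after another.

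After round $m$ nothing is open. Now take the false literals $\lambda$ one at a time, filling all $D_{\lambda,c}$ and then $P_{\lambda,1},\dots,P_{\lambda,m}$. While $P_{\lambda,c}$ is filled, the count is at most $(m-c+1)+\nu(c-1)+2\le K$, since $\nu\ge2$. The whole piece is now marked and has no open slots. When all pieces are done, $Kg$ unused outlets remain for the dummy inlets.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that, for some wiring, forward chaining from $S\cup\{\rho\}$ marks all variables. If a group of weight $g$ has fewer than $g$ inlets in $S$, and one of its pieces is disjoint from $S$, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Mark one variable at a time. Each marked inlet of the group is a seed or is assigned to a marked outlet. Apart from the $Kg$ outlets $\{\rho\}$, the marked outlets correspond to the marked slots that are not open. So at every moment the group has fewer than $(K+1)g$ open slots.

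Consider a piece disjoint from $S$. For $1\le c\le m$, let $\lambda_c$ be the literal $\lambda$ for which $q_{\lambda,c}$ is marked first. Let $\Lambda_c$ be the set of literals $\mu$ such that $d_\mu$ is marked just before that moment. The rules imply that $q_{\lambda_c,0}$ and $\gamma$ are already marked. So $\Lambda_c$ contains $\lambda_c$ and at least one literal of each variable. Also $\Lambda_1\subseteq\dots\subseteq\Lambda_m$.

Just before that moment, no $q_{\mu,c'}$ with $c'\ge c$ is marked. Hence all slots of $P_{\lambda_c,c}$ are open, and so are those of $D_{\mu,c'}$ for $\mu\in\Lambda_c$ and $c'\ge c$. Therefore
\[
|\Lambda_c|(m-c+1)+t_{\lambda_c,c}\le K=\nu(m-c+1)+\nu(c-1)+1 .
\]
This forces $|\Lambda_c|=\nu$ and $\lambda_c\in F_c$. So all the sets $\Lambda_c$ are the same truth assignment, and it satisfies every clause.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i) and (ii)]
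We first check the pathwidth. List the system group by group and piece by piece. Within a piece go through the indices $i$, for each $i$ through the two literals $\lambda$ of $x_i$, and for each $\lambda$ through $c=1,\dots,m$. For each slot $s\in D_{\lambda,c}\cup P_{\lambda,c}$ list its inlet, its outlet and the binary rule that collects it. Put the rule for $q_{\lambda,0}$ at the start of the part for $\lambda$, and $d_\lambda\to e_i$ at its end. Collect $e_i$ at the end of the part for $i$. List the outlets $\{\rho\}$ and the dummy inlets at the end of their group. At any position at most one group is live, and the live variables are among $\rho,\gamma,e_i,d_\lambda,q_{\lambda,c-1},q_{\lambda,c},s$ and a bounded number of variables of the three chains in progress. So the pathwidth of the resulting graphs is bounded by an absolute constant $\tau_0$.

For (i), let $\Sigma$ have one group of weight $g$ with $g$ pieces, and let $N$ be its number of outlets. The graph $G=G_{\rm tail}(\Sigma)$ has maximum degree three and $n=O(g^2\nu^2m^2)$ vertices. If $\varphi$ is satisfiable, then $\xi(G)=N$ by Lemma~\ref{lem:yes} and Theorem~\ref{thm:sim}. Otherwise Lemma~\ref{lem:no} gives $\beta(\Sigma)\ge g$, so $\xi(G)\ge N+g/C$. If $g$ is a sufficiently large fixed power of $\nu m$, then $g/C\ge n^{1/2-\varepsilon}$.

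For (ii), let $\Sigma$ have $t$ groups of weight one, each with a single piece. The graph $G=G_{\rm hub}(\Sigma)$ has $n=O(t\nu^2m^2)$ vertices. It is single-headed if $\varphi$ is satisfiable. Otherwise every group needs a seed by Lemma~\ref{lem:no}, so $\xi(G)\ge t/C$. This is at least $n^{1-\varepsilon}$ if $t$ is a sufficiently large fixed power of $\nu m$.
\end{proof}

We have not tried to minimize $\tau_0$. The rings are essential to the proof, which says nothing about trees.

\begin{problem}
Is single-headedness NP-complete for graphs of treewidth two?
\end{problem}

\subsection{Bounded degree}

Without a bound on the pathwidth, the literals can be joined to the clauses directly. An expander ensures that a few seeds cannot start a cascade.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(iii)]
By~\cite{Fei}, there is an $\eta>0$ for which the following is NP-hard. Given $\varphi$ with three literals per clause and five occurrences per variable, distinguish the case that $\varphi$ is satisfiable from the case that every assignment falsifies at least $\eta m$ clauses. Here $\nu\le m$. Put $\alpha=\eta/20$. We may assume that $m\ge1/\alpha$.

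Construct a regular multigraph of constant degree on $\{1,\dots,m\}$ whose nontrivial eigenvalues have absolute value at most $\alpha$ times the degree. By the expander mixing lemma, if $|U|\ge\alpha m$, then at most $\alpha m$ vertices have no neighbor in $U$; see~\cite{HLW}.

The system $\Sigma$ has as variables $\rho$, the literals, $z_1,\dots,z_m$ and $f_1,\dots,f_\nu$. Its rules are
\[
\lambda\to z_c\quad(\lambda\in F_c),\qquad
\{z_c: c\text{ is a neighbor of }i\}\to f_i\quad(1\le i\le\nu).
\]
For each $i$ there is a group with outlets $\{\rho\},\{f_i\}$ and inlets $x_i,\bar x_i$. The graph $G=G_{\rm hub}(\Sigma)$ has maximum degree four and $n=O(m)$ vertices. If $\varphi$ is satisfiable, assign the true literals to the outlets $\{\rho\}$ and the false ones to the outlets $\{f_i\}$. This shows that $\Sigma$ is solvable, so $\xi(G)=0$.

In the other case, suppose that some wiring and a set $S$ of at most $\alpha m$ seeds mark all variables. Choose a truth assignment making true every literal assigned to an outlet $\{\rho\}$. Let $U_0$ be the set of variables $z_c$ of the clauses it falsifies, so $|U_0|\ge20\alpha m$. Stop forward chaining when exactly $\lceil\alpha m\rceil$ members of $U_0$ are unmarked.

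At that moment at most $\alpha m+|S|\le2\alpha m$ of the $f_i$ are marked. A marked false literal is a seed or is assigned to a marked $\{f_i\}$, so there are at most $3\alpha m$ of them. A marked member of $U_0$ is a seed or corresponds to a clause containing such a literal, so there are at most $16\alpha m$ of them. Hence $|U_0|\le17\alpha m+1$, a contradiction. Thus $\beta(\Sigma)>\alpha m$, and Theorem~\ref{thm:sim} gives $\xi(G)\ge\delta n$ for an absolute constant $\delta>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALS} S. Arnborg, J. Lagergren and D. Seese, Easy problems for tree-decomposable graphs, \emph{J. Algorithms} 12 (1991), 308--340.

\bibitem{BBCKM} K. B\'erczi, E. Boros, O. \v Cepek, P. Ku\v cera and K. Makino, Approximating minimum representations of key Horn functions, \emph{SIAM J. Comput.} 51 (2022); arXiv:1811.05160.

\bibitem{BDMT} A. Bhattacharya, B. DasGupta, D. Mubayi and Gy. Tur\'an, On approximate Horn formula minimization, \emph{Proc. ICALP 2010}, 438--450.

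\bibitem{Bod} H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, \emph{SIAM J. Comput.} 25 (1996), 1305--1317.

\bibitem{BCM} E. Boros, O. \v Cepek and K. Makino, A polynomial time approximation for the minimization of implication systems and Horn CNFs, arXiv:2611.20239 (2026).

\bibitem{BG} E. Boros and A. Gruber, Hardness results for approximate pure Horn CNF formulae minimization, \emph{Ann. Math. Artif. Intell.} 71 (2014), 327--363.

\bibitem{Cou} B. Courcelle, The monadic second-order logic of graphs I: Recognizable sets of finite graphs, \emph{Inform. and Comput.} 85 (1990), 12--75.

\bibitem{ET} K. P. Eswaran and R. E. Tarjan, Augmentation problems, \emph{SIAM J. Comput.} 5 (1976), 653--665.

\bibitem{Fei} U. Feige, A threshold of $\ln n$ for approximating set cover, \emph{J. ACM} 45 (1998), 634--652.

\bibitem{HNW} F. Harary and C. St. J. A. Nash-Williams, On eulerian and hamiltonian graphs and line graphs, \emph{Canad. Math. Bull.} 8 (1965), 701--709.

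\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006), 439--561.

\bibitem{Kuc} P. Ku\v cera, Hydras: complexity on general graphs and a subclass of trees, \emph{Theoret. Comput. Sci.} 658 (2017), 399--416.

\bibitem{MS} B. Monien and I. H. Sudborough, Min cut is NP-complete for edge weighted trees, \emph{Theoret. Comput. Sci.} 58 (1988), 209--229.

\bibitem{SST} R. H. Sloan, D. Stasi and Gy. Tur\'an, Hydras: directed hypergraphs and Horn formulas, arXiv:1504.07753 (2015); \emph{Theoret. Comput. Sci.} 658 (2017), 417--428. Numbering refers to the arXiv version.

\end{thebibliography}

\end{document}
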